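# The Average Case Complexity of Solving Continuous-State, Infinite-Horizon Discrete Decision Problems under Wiener Sheet Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how many evaluations of the utility function and the transition density are needed, on average, to solve a discounted Markovian decision problem with finitely many actions and state space $[0,1]^d$. The average is taken under Wiener sheet measure, conditioned so that utilities are bounded and transitions are bounded probability densities. Evaluations are counted per state at which the value is requested, and arithmetic is not counted. For fixed $d\ge2$ and a fixed discount factor, root mean square error $\epsilon$ requires $\Theta(\epsilon^{-1}(\log 1/\epsilon)^{d-1/2})$ evaluations, the same order as a single integral in $2d$ variables. The upper bound is attained in the supremum norm by a deterministic algorithm. The lower bound holds at any one state, even for adaptive randomized algorithms. I also obtain the exact order for folded Wiener sheets, and show that at a single state $O(\epsilon^{-1.42})$ evaluations suffice with a constant independent of $d$. In this sense deterministic methods do break the curse of dimensionality on average, as Rust (1997b) suggested. However, the method he proposed is not optimal. With two actions, uniform transitions and Wiener sheet utilities, policy iteration on an $N$-point low discrepancy grid has root mean square error $N^{-1/2-3/(4d)}$ up to logarithms, and no grid and nonnegative weights chosen in advance improve this exponent.

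## 1. Introduction

This paper is about the amount of information needed to solve a typical dynamic programming problem with several continuous state variables. A *discrete decision process* (DDP) has a state space $S=[0,1]^d$, a finite action set $A$, a utility function $u$, a transition density $p$ and a discount factor $\beta\in(0,1)$. Its *value function* is the solution to Bellman's equation

$$V(s)=\max_{a\in A}\Big[u(s,a)+\beta\int V(t)\,p(t|s,a)\,dt\Big].\tag{1.1}$$

The *complexity* of the problem is the smallest number of evaluations of $u$ and $p$ from which $V$ can be approximated to within $\epsilon$.

Chow and Tsitsiklis (1989) showed that deterministic algorithms need order $\epsilon^{-2d}$ evaluations in the worst case over Lipschitz problems. Rust (1997a) showed that a random grid of $N$ points has error $O(N^{-1/2})$, which brings the number down to $O(\epsilon^{-4})$. Bray (2022) showed that the assumptions under which Rust's constant is polynomial in $d$ are restrictive. Randomized algorithms have since been studied under other assumptions by Kearns, Mansour and Ng (2002), Beck *et al.* (2023), Belomestny and Schoenmakers (2024) and Belomestny (2026), among others.

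Rust (1997b) raised a different possibility. In his experiments deterministic low discrepancy grids beat random grids, and he suggested that they might break the curse of dimensionality in the *average case*. The natural benchmark is integration. For the Wiener sheet of order $k$ in $D$ variables, the smallest root mean square error attainable with $n$ function values has exact order

$$r_D(n)=n^{-k}(\log n)^{(D-1)/2}.\tag{1.2}$$

This is due to Woźniakowski (1991) for the classical sheet, $k=1$, and to Paskov (1993) for folded sheets, $k\ge2$. I know of no corresponding result for Bellman's equation. The closest work on equations with an unknown kernel concerns linear Fredholm equations in the randomized and worst case settings (Heinrich and Mathé, 1993; Frank, Heinrich and Pereverzev, 1996).

There is a reason to doubt that (1.2) carries over. The decision maker responds to $u$ and $p$ state by state, and recovering a sheet as a function is harder than integrating it. Up to logarithms the recovery error is $n^{-k+1/2}$ (see Ritter, 2000), which for $k=1$ is only the Monte Carlo rate. The main result of this paper is that the DDP problem is nevertheless exactly as hard as integration. For the two priors defined in section 2 and fixed $d\ge2$, Theorem 4.1 shows that the average case complexity is

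$$\begin{cases}\Theta\big(\epsilon^{-1/k}(\log 1/\epsilon)^{(2d-1)/(2k)}\big)&\text{if $u$ and $p$ are both unknown,}\\[4pt] \Theta\big(\epsilon^{-1/k}(\log 1/\epsilon)^{(d-1)/(2k)}\big)&\text{if $p$ is known, positive and Lipschitz.}\end{cases}\tag{1.3}$$

Neither the maximization nor the fixed point in (1.1) costs even a logarithmic factor. The constants in (1.3) depend on $d$. For the first prior, Theorem 4.2 gives a bound $O(\epsilon^{-1.42})$ at any single state whose constant does not.

The optimal algorithm is not policy iteration on a low discrepancy grid. Take two actions, $p\equiv1$, $k=1$ and $d\ge2$. Theorems 4.1 and 5.1 show that, up to logarithms, the root mean square error is

$$\begin{cases}N^{-1/2}&\text{for policy iteration on a random grid of $N$ points,}\\ N^{-1/2-3/(4d)}&\text{for policy iteration on a low discrepancy grid of $N$ points,}\\ N^{-1}&\text{for the best algorithm using $N$ evaluations.}\end{cases}\tag{1.4}$$

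So in this example low discrepancy grids do beat random grids, but by an exponent that vanishes as $d$ grows.

The upper bound in (1.3) is proved in three steps. First, a Gaussian inequality bounds the posterior uncertainty about $V$ by the uncertainty about one integral, the linearization of $V$ at the true problem. The weight in this integral is unknown and discontinuous, since it involves the optimal decision regions. Second, I construct a single grid that attains the rate (1.2) simultaneously for all weights with a small positive amount of smoothness. Third, I show that on average the decision regions have this much smoothness.

These are results about information. The optimal algorithm computes posterior means, and I do not bound the arithmetic this requires. The priors also exclude the discontinuous and singular transitions that appear in Rust's test problems.

Section 2 defines the priors and carries out the first step. Section 3 carries out the second and third. Section 4 proves the complexity bounds, section 5 analyzes policy iteration on low discrepancy grids, and section 6 concludes.

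## 2. Background on DDPs, Wiener Sheet Priors, and Average Case Error Bounds

Fix $d\ge2$, $|A|\ge2$, $\beta\in(0,1)$, an integer $k\ge1$ and a bound $K\ge2$. Except in section 4.3, $c$ and $C$ denote positive constants that may depend on these parameters, and on $p$ when $p$ is known. I write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L^1$ and $L^2$ norms under Lebesgue measure $\lambda$, and $\|f\|_{(\vartheta)}$ for $\|f\|$ plus the Hölder constant of $f$ with exponent $\vartheta$.

### 2.1 Definitions of the Priors

**Definition 2.1:** *The Wiener sheet of order $k$ on $[0,1]^D$ is the Gaussian field*

$$W(z)=\int_{[0,z]}\prod_{i=1}^D\frac{(z_i-y_i)^{k-1}}{(k-1)!}\,dB(y),\tag{2.1}$$

*where $B$ is white noise.*

Its Cameron–Martin space $H_D$ consists of the functions $f$ obtained by replacing $dB(y)$ with $g(y)\,dy$, $g\in L^2$. The norm is $|f|_H=\|g\|_2=\|\partial f\|_2$, where $\partial=\partial_1^k\cdots\partial_D^k$. This space contains all smooth functions with compact support in the open cube. By the Cauchy–Schwarz inequality,

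$$f\in H_{2d}\quad\text{implies}\quad f(s,\cdot)\in H_d\ \text{ and }\ |f(s,\cdot)|_H\le|f|_H.\tag{2.2}$$

A *problem* is a pair $x=(u,p)$ of continuous functions with $\int p(t|s,a)\,dt=1$ for all $(s,a)$. Each prior has the form $\mu=\gamma(\cdot\,|\,\mathcal C)$, where $\gamma$ is Gaussian and $\mathcal C$ is a closed convex set of problems.

**Definition 2.2 (Prior I):** *Under $\gamma$, the functions $u(\cdot,a)$ are Wiener sheets of order $k$ on $S$, and $p(t|s,a)=1+Z_a(s,t)$, where $Z_a$ is a Wiener sheet of order $k$ on $S\times S$ conditioned on $\int Z_a(s,t)\,dt=0$ for all $s$. All of these fields are independent. The set $\mathcal C$ is $\{|u|\le K,\ 0\le p\le K\}$.*

Explicitly, $Z_a(s,t)=W(s,t)-m(t)\int W(s,t')\,dt'$. Here $m(t)$ is the integral over $t'$ of the covariance of the $d$-variate sheet at $(t,t')$, normalized so that $\int m=1$.

**Definition 2.3 (Prior II):** *The density $p$ is fixed, known and Lipschitz, with $0<p\le K$. The functions $u(\cdot,a)$ are independent Wiener sheets of order $k$ on $S$. The set $\mathcal C$ consists of all problems with this $p$.*

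Let $H$ be the Cameron–Martin space of $\gamma$. Its elements are pairs $h=(h^u,h^p)$ with $h^u(\cdot,a)\in H_d$. Under Prior I, $h^p(\cdot|\cdot,a)\in H_{2d}$ and $\int h^p(t|s,a)\,dt=0$. Under Prior II, $h^p=0$. The squared norm $|h|_H^2$ is the sum of the squared norms of the components.

I write $\mathbb E$ for expectation under $\mu$, and use three standard facts about Gaussian measures (see Bogachev, 1998).

* **(G1)** Every supremum norm ball whose center differs from the mean by an element of $H$ has positive $\gamma$-measure. In particular $\gamma(\mathcal C)>0$.
* **(G2)** For each nonzero $h\in H$ we can write $x=x^\perp+\tau h$, where under $\gamma$ the scalar $\tau$ is normal with variance $|h|_H^{-2}$ and is independent of $x^\perp$.
* **(G3)** The variable $\Lambda=1+\max_a\big(\|u(\cdot,a)\|_{(1/4)}+\|p(\cdot|\cdot,a)\|_{(1/4)}\big)$ is almost surely finite. By Fernique's theorem, $(\mathbb E\Lambda^q)^{1/q}\le C\sqrt q$ for all $q\ge1$.

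### 2.2 Algorithms and Their Average Errors

A *site* is an argument $(s,a)$ of $u$ or an argument $(t,s,a)$ of $p$.

**Definition 2.4:** *An algorithm of cost $n$ is a measurable procedure that, given a state $s$, evaluates the problem at no more than $n$ sites and returns a number $\hat V(s)$. It may choose the sites adaptively and at random. The minimal average errors are*

$$e(n)=\inf\big(\mathbb E\|V-\hat V\|^2\big)^{1/2},\qquad e(n,s)=\inf\big(\mathbb E|V(s)-\hat V(s)|^2\big)^{1/2},\tag{2.3}$$

*where the infima are over algorithms of cost $n$.*

The sites may depend on $s$. This is also true of the self-approximating value functions of Rust (1997a,b), which read $u(s,a)$ and $p(s_i|s,a)$ whenever they are evaluated at a new state $s$.

### 2.3 Bellman's Equation and the Gradient of the Value Function

For $x\in\mathcal C$ define $E_aV(s)=\int V(t)p(t|s,a)\,dt$ and $Q(s,a)=u(s,a)+\beta E_aV(s)$. Let $\alpha(s)$ be the first action that maximizes $Q(s,\cdot)$, let $\chi_a$ be the indicator of the decision region $\{\alpha=a\}$, and let $E_\alpha$ be the Markov operator of the decision rule $\alpha$. I write $V_x$ when the dependence on $x$ matters.

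The contraction property gives $(1-\beta)\|V_{x+h}-V_x\|\le\|h^u\|+\|V_x\|\|h^p\|$, so $x\mapsto V_x$ is Lipschitz on $\mathcal C$ under either prior. Under either prior, (1.1) also gives

$$\|V\|_{(1/4)}+\|E_aV\|_{(1/4)}+\|Q(\cdot,a)\|_{(1/4)}\le C\Lambda.\tag{2.4}$$

Suppose that $x$ and $x+h$ belong to $\mathcal C$. Let $\tilde E_\alpha$ be the Markov operator obtained by using the rule $\alpha$, which is optimal for $x$, in the problem $x+h$. Put

$$b_h(s)=h^u(s,\alpha(s))+\beta\int V_x(t)\,h^p(t|s,\alpha(s))\,dt.\tag{2.5}$$

Subtracting the two policy evaluation equations shows that the value of $\alpha$ in the problem $x+h$ is $V_x+(I-\beta\tilde E_\alpha)^{-1}b_h$. Hence

$$V_{x+h}-V_x\ge(I-\beta\tilde E_\alpha)^{-1}b_h.\tag{2.6}$$

For a bounded function $\phi$, let $\rho_\phi$ solve $\rho_\phi(t)=\phi(t)+\beta\int\rho_\phi(s)p(t|s,\alpha(s))\,ds$. Then $\|\rho_\phi\|_1\le\|\phi\|_1/(1-\beta)$, and substituting this into the equation gives

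$$\|\rho_\phi\|\le\|\phi\|+\frac{\beta K\|\phi\|_1}{1-\beta},\qquad\|\rho_\phi\|_{(1/8)}\le C\Lambda\|\phi\|_{(1/8)}.\tag{2.7}$$

Define $\ell_x(\phi,h)=\int\phi\,(I-\beta E_\alpha)^{-1}b_h=\int\rho_\phi b_h$. Written out,

$$\ell_x(\phi,h)=\sum_a\int\rho_\phi(s)\chi_a(s)h^u(s,a)\,ds+\beta\sum_a\iint\rho_\phi(s)\chi_a(s)V(t)\,h^p(t|s,a)\,ds\,dt.\tag{2.8}$$

A *slice* is a set $\mathcal C\cap(x+\mathcal L)$, where $\mathcal L$ is a finite-dimensional subspace of $H$. Let $F$ be a Lipschitz function on $\mathcal C$. A measurable family $F'_x$ of bounded linear functionals on $H$ is a *gradient* of $F$ if, at Lebesgue almost every point $x$ of every slice, the derivative of $F$ along the slice is the restriction of $F'_x$ to $\mathcal L$.

**Lemma 2.1:** *Let $T$ be a bounded linear map from continuous functions of $(t,s,a)$ to continuous functions on $S$, with $Tp\ge0$ on $\mathcal C$. Then $F(x)=\int V_x\,Tp$ has the gradient*

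$$F'_x(h)=\ell_x(Tp,h)+\int V_x\,Th^p.\tag{2.9}$$

**Proof:** This is the envelope theorem. The function $F$ is Lipschitz and a slice is convex, so by Rademacher's theorem almost every point $x$ of a slice is an interior point at which $F$ is differentiable. At such a point, for $h\in\mathcal L$ and small $|\tau|$, inequality (2.6) gives

$$F(x+\tau h)-F(x)=\int(V_{x+\tau h}-V_x)\,T(p+\tau h^p)+\tau\int V_x\,Th^p\ \ge\ \tau F'_x(h)+O(\tau^2).$$

Since $\tau$ can have either sign, the derivative in the direction $h$ is $F'_x(h)$. ∎

### 2.4 Deriving Error Bounds for DDPs from Error Bounds for Integrals

For a finite set $X$ of sites, let $y_X$ be the vector of values of $x$ at these sites, and let $H_X$ be the subspace of $H$ vanishing at them. The next lemma combines two known results. In both, $z$ and $z'$ are independent standard Gaussian vectors in $R^J$.

* **Maurey and Pisier** (Pisier, 1986). If $f:R^J\to R^M$ is Lipschitz and $\Phi$ is convex, then $E\,\Phi(f(z)-Ef(z))\le E\,\Phi(\frac\pi2Df(z)z')$.
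* **Caffarelli** (2000). The standard Gaussian measure conditioned on a closed convex set of positive measure is the law of $\Psi(z)$ for some 1-Lipschitz map $\Psi$.

**Lemma 2.2:** *Let $F_1,\dots,F_M$ have gradients, and let $\{h_j\}$ be an orthonormal basis of $H_X$. Let $\{\zeta_j\}$ be independent standard normal variables, independent of $x$. Then for every $q\ge1$,*

$$\mathbb E\max_i\big|F_i-\mathbb E[F_i|y_X]\big|^q\le\Big(\frac\pi2\Big)^q\,\mathbb E\max_i\Big|\sum_j\zeta_jF'_{i,x}(h_j)\Big|^q.\tag{2.10}$$

**Proof:** Under $\gamma$ we have $x=E_\gamma[x|y_X]+\sum_j\xi_jh_j$, where the $\xi_j$ are independent standard normal variables, independent of $y_X$. Let $\mathcal G_J$ be the $\sigma$-field generated by $y_X$ and $\{\xi_j:j>J\}$. Under $\mu$ and given $\mathcal G_J$, the vector $(\xi_1,\dots,\xi_J)$ is standard Gaussian conditioned on a slice. It therefore has the law of $\Psi(z)$ for a 1-Lipschitz map $\Psi$.

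Regard $F=(F_1,\dots,F_M)$ as a function on this slice, and let $\Phi(v)=\max_i|v_i|^q$. The Maurey–Pisier inequality for $F\circ\Psi$ gives

$$\mathbb E\big[\Phi(F-\mathbb E[F|\mathcal G_J])\,\big|\,\mathcal G_J\big]\le(\pi/2)^q\,E\,\Phi\big(DF(\Psi(z))\,D\Psi(z)z'\big).$$

The chain rule applies almost surely because $\Psi(z)$ has a density. Given $z$, the Gaussian vector $D\Psi(z)z'$ has covariance at most the identity, so adding an independent centered Gaussian vector turns it into $(\zeta_1,\dots,\zeta_J)$. By Jensen's inequality this does not decrease the right side, and neither does adding the terms with $j>J$. This proves (2.10) with $\mathcal G_J$ in place of $y_X$.

Finally, $\mathbb E[F|\mathcal G_J]=E_\gamma[F1_{\mathcal C}|\mathcal G_J]/E_\gamma[1_{\mathcal C}|\mathcal G_J]$. By reverse martingale convergence and Kolmogorov's zero-one law, applied for each fixed $y_X$, this converges almost surely to $\mathbb E[F|y_X]$. Fatou's lemma completes the proof. ∎

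Given $x$, each sum on the right of (2.10) is normal, and its standard deviation is the norm of $F'_{i,x}$ on $H_X$. By (2.8), what remains is to bound weighted integrals of functions that vanish on the grid.

## 3. Grids for Integrals with Unknown Weights

Let $M_L$ be the operator that averages a function over the dyadic cubes of side $2^{-L}$. I measure the smoothness of a weight $g$ by

$$\|g\|_*=\|g\|_2+\sum_{L\ge0}2^{\eta L}\|g-M_Lg\|_2,\qquad\eta=\frac1{32(kd+1)}.\tag{3.1}$$

This norm is unchanged when a function on $S$ is regarded as a function on $S\times S$. Since $M_L$ is an orthogonal projection, $\|\psi g-M_L(\psi g)\|_2\le\|\psi g-(M_L\psi)(M_Lg)\|_2$. As $\eta<1/8$, it follows that

$$\|\psi g\|_*\le C\|\psi\|_{(1/8)}\|g\|_*.\tag{3.2}$$

### 3.1 A Multiscale Grid

The building block is the cubature rule of Frolov (1976), combined with the change of variables of Bykovskii (1985); see Nguyen, Ullrich and Ullrich (2017). Let $\|f\|_{\rm mix}^2$ be the sum of the squared $L^2$ norms of all derivatives of $f$ of order at most $k$ in each variable.

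**Frolov's Theorem:** *For every $m\ge0$ there is a set $Y_m\subset[0,1]^D$ of at most $m$ points such that every $f$ vanishing on $Y_m$ satisfies*

$$\Big|\int f\Big|\le C(m+1)^{-k}\big(\log(m+2)\big)^{(D-1)/2}\|f\|_{\rm mix}.\tag{3.3}$$

The grid below places a copy of such a set in every dyadic box, with slightly fewer points per unit volume in smaller boxes. Its analysis uses a tensor product decomposition of the kind introduced by Smolyak (1963).

**Lemma 3.1:** *For $D\in\{d,2d\}$ and $n\ge3$ there is a grid $X_n^D\subset[0,1]^D$ of at most $Cn$ points with the following property. If $f\in H_D$ vanishes on $X_n^D$, then for every weight $g$,*

$$\Big|\int gf\Big|\le C\,r_D(n)\,\|g\|_*\,|f|_H,\tag{3.4}$$

*and moreover*

$$\|f\|_2\le C\,n^{k\eta}\,r_D(n)\,|f|_H.\tag{3.5}$$

**Proof:** *Construction.* Fix $k$ distinct nodes in $(0,1)$. Let $I_l$ interpolate a univariate function, on each dyadic interval of length $2^{-l}$, by a polynomial of degree less than $k$ at the rescaled nodes. Let $\mathcal N$ be the set of at most $3k$ nodes used by $I_0$ or $I_1$. Let $Y_m^+$ consist of all points obtained from a point of $Y_m$ by replacing any subset of its coordinates with elements of $\mathcal N$. Then $|Y_m^+|\le(3k+1)^Dm$.

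Put $\delta=\eta/(2kD)$. For each product $B$ of dyadic intervals, with volume $|B|$, let $m(B)=\lfloor n|B|^{1+\delta}\rfloor$ and place a rescaled copy of $Y^+_{m(B)}$ in the closure of $B$. Let $X_n^D$ be the union of these copies. There are $2^{l_1+\dots+l_D}$ boxes with sides $2^{-l_1},\dots,2^{-l_D}$, so

$$|X_n^D|\le(3k+1)^Dn\sum_{l_1,\dots,l_D\ge0}2^{-\delta(l_1+\dots+l_D)}\le Cn.$$

*Decomposition.* I claim that for every $L\ge0$,

$$\|M_Lf\|_2\le C\,2^{\eta L}\,r_D(n)\,|f|_H.\tag{3.6}$$

In each coordinate write the identity operator as

$$I=I_0+\sum_{l=0}^{L-1}(I_{l+1}-I_l)+(I-I_L).$$

The three kinds of terms act separately on dyadic intervals of length $1$, $2^{-l}$ and $2^{-L}$, respectively. Taking the tensor product expresses $f$ as a sum of $(L+2)^D$ terms $Pf$.

Fix one such $P$, and let $J$ be the set of coordinates in which its factor is $I-I_L$. The operator $P$ acts separately on the boxes $B$ of a partition of the cube, and $|B|\ge2^{-DL}$. When $B$ is rescaled to the unit cube, $f$ becomes a function $f_B$, and $P$ becomes a tensor product $P_0$ of factors $I_0$, $I_1-I_0$ and $I-I_0$.

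Let $\tilde f_B\in H_D$ be the result of subtracting from $f_B$, in each coordinate in turn, its Taylor polynomial of degree $k-1$ at $0$. The factors $I_1-I_0$ and $I-I_0$ annihilate such polynomials. In a coordinate with factor $I_0$, the side of $B$ is $[0,1]$ and the Taylor polynomial is zero because $f\in H_D$. Therefore

$$P_0f_B=P_0\tilde f_B,\qquad|\tilde f_B|_H=\|\partial f_B\|_2=|B|^{k-1/2}\|\partial f\|_{L^2(B)}.$$

*Estimate on one box.* Fix values $v$ for the coordinates outside $J$. Define $\varphi(z)=(P_0f_B)(z_J,v)$, a function on $[0,1]^D$ that depends only on the coordinates in $J$. The map $\tilde f_B\mapsto\varphi$ is a tensor product of operators from $H_1$ to the Sobolev space of order $k$, with norms bounded uniformly in $v$. Hence $\|\varphi\|_{\rm mix}\le C|\tilde f_B|_H$.

For $z\in Y_{m(B)}$, the number $\varphi(z)$ is a linear combination of values of $f_B$ on $Y^+_{m(B)}$, so it is zero. Since $m(B)\le n$ and $m(B)+1\ge n|B|^{1+\delta}$, inequality (3.3) gives

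$$\Big|\int\varphi\Big|\le C\,r_D(n)\,|B|^{-k\delta-1/2}\,\|\partial f\|_{L^2(B)}.\tag{3.7}$$

*Summation.* In the coordinates in $J$, the box $B$ has side $2^{-L}$. So (3.7) is a pointwise bound on $B$ for the function obtained by averaging $Pf$ at level $L$ in those coordinates. Averaging in the other coordinates does not increase the $L^2$ norm. Squaring (3.7), multiplying by $|B|$ and summing over the partition gives

$$\|M_LPf\|_2\le C\,r_D(n)\,2^{k\delta DL}|f|_H=C\,r_D(n)\,2^{\eta L/2}|f|_H.$$

Adding the $(L+2)^D$ terms proves (3.6).

To obtain (3.4), write

$$\int gf=\int(M_0g)(M_0f)+\sum_{L\ge0}\int\big((M_{L+1}-M_L)g\big)(M_{L+1}f)$$

and use (3.6) together with $\|(M_{L+1}-M_L)g\|_2\le\|g-M_Lg\|_2$. To obtain (3.5), note that the first derivatives of $f$ have $L^2$ norm at most $|f|_H$. The Poincaré inequality on each cube gives $\|f-M_Lf\|_2\le C2^{-L}|f|_H$. Now apply (3.6) with $n^k\le2^L<2n^k$. ∎

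### 3.2 Regularity of the Decision Regions

The decision regions depend on the whole problem through Bellman's equation, and $Q$ is not a Gaussian field. Still, a small local change in utility has little effect on continuation values, and this is enough to make near ties rare.

**Lemma 3.2:** *Under either prior, the random variable $\Theta=\Lambda^3\sum_a\|\chi_a\|_*$ satisfies $\mathbb E\Theta^2<\infty$.*

**Proof:** Let $\Delta(s)=\min_{a\ne b}|Q(s,a)-Q(s,b)|$. Choose $w_0\in(0,1/4)$ with $Kw_0^d/(1-\beta)\le1/4$. Let $w\le w_0$, and let $s$ be at distance at least $w$ from the boundary of $S$. Take a smooth function $\varphi$ with $0\le\varphi\le1$ and $\varphi(s)=1$, supported in the cube of side $w$ centered at $s$, with $|\varphi|_H\le Cw^{-kd}$.

Fix $a\ne b$ and add $\tau\varphi$ to $u(\cdot,a)$. Under any policy, every future state has a density bounded by $K$. So each continuation value $E_{a'}V(s)$ is Lipschitz in $\tau$ with constant $Kw^d/(1-\beta)\le1/4$. It follows that $Q(s,a)-Q(s,b)$ increases with $\tau$ at a rate of at least $1/2$. On each line in this direction, the values of $\tau$ for which the problem is in $\mathcal C$ and $|Q(s,a)-Q(s,b)|\le\epsilon$ therefore lie in an interval of length $4\epsilon$.

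By (G1) and (G2), $\mu\{\Delta(s)\le\epsilon\}\le C\epsilon w^{-kd}$. The states within $w$ of the boundary have measure at most $2dw$. Taking $w=w_0\epsilon^{1/(kd+1)}$ when $\epsilon\le1$, we get for all $\epsilon>0$

$$\mathbb E\,\lambda\{\Delta\le\epsilon\}\le C\epsilon^{1/(kd+1)}.\tag{3.8}$$

If $\alpha$ is not constant on a dyadic cube of side $2^{-L}$, then some difference $Q(\cdot,a)-Q(\cdot,b)$ has a zero in that cube. By (2.4), $\Delta\le C\Lambda2^{-L/4}$ throughout the cube. On all other cubes $\chi_a=M_L\chi_a$. Hence, by (G3) and (3.8),

$$\mathbb E\|\chi_a-M_L\chi_a\|_2^2\le\mu\{\Lambda>2^{L/8}\}+\mathbb E\,\lambda\{\Delta\le C2^{-L/8}\}\le C2^{-4\eta L}.$$

Since $\|\chi_a-M_L\chi_a\|_2\le1$, the third moment obeys the same bound. Minkowski's inequality gives $(\mathbb E\|\chi_a\|_*^3)^{1/3}\le1+C\sum_L2^{\eta L}2^{-4\eta L/3}<\infty$. The lemma follows from Hölder's inequality and (G3). ∎

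## 4. The Average Case Complexity of the DDP Problem

**Theorem 4.1:** *Let $d\ge2$. Put $D=2d$ under Prior I and $D=d$ under Prior II. For all sufficiently large $n$ and every $s\in S$,*

$$c\,n^{-k}(\log n)^{(D-1)/2}\le e(n,s)\le e(n)\le C\,n^{-k}(\log n)^{(D-1)/2}.\tag{4.1}$$

*The upper bound is attained by a deterministic algorithm whose sites depend only on $n$ and the requested state.*

Solving (4.1) for $n$ gives (1.3). The middle inequality is immediate. The other two are proved in sections 4.1 and 4.2.

### 4.1 Deterministic Upper Bounds

I construct an algorithm of cost $Cn$ with error $Cr_D(n)$, which suffices after rescaling $n$.

*The algorithm.* Let $X_0$ contain the sites of $u(\cdot,a)$ on $X_n^d$ for all $a$. Under Prior I let it also contain the sites of $p(\cdot|\cdot,a)$ on $X_n^{2d}$ and on the uniform lattice in $S\times S$ with spacing $1/\lceil n^{1/(2d)}\rceil$, and let $\bar p\ge0$ be the multilinear interpolant of $p$ on that lattice. Under Prior II let $\bar p=p$. In both cases, for each action,

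$$\|\bar p\|_{(1/4)}\le C\Lambda,\qquad\|p-\bar p\|\le C\Lambda\,n^{-1/(8d)}.\tag{4.2}$$

Split each continuation value as $E_aV(s)=F_{s,a}+G_{s,a}$, where

$$F_{s,a}=\int V(t)\,\bar p(t|s,a)\,dt,\qquad G_{s,a}=\int V(t)\,(p-\bar p)(t|s,a)\,dt.$$

Let $X_s$ be $X_0$ together with the sites $(t,s,a)$ for $t\in X_n^d$ and $a\in A$. Let $S_n$ be the uniform lattice in $S$ with spacing $n^{-4k}$, and let $s^*$ be a point of $S_n$ nearest to $s$. The algorithm returns

$$\hat V(s)=\max_a\Big[u(s,a)+\beta\,\mathbb E[F_{s^*,a}\,|\,y_{X_0}]+\beta\,\mathbb E[G_{s^*,a}\,|\,y_{X_{s^*}}]\Big].\tag{4.3}$$

It uses at most $Cn$ evaluations. By (2.4), rounding $s$ to $s^*$ changes $E_aV$ by at most $C\Lambda n^{-k}$. So it remains to bound the largest error of each posterior mean over $S_n\times A$.

*The first posterior mean.* Let $h\in H_{X_0}$ with $|h|_H\le1$. Apply (3.4) to each integral in (2.8), and bound the weights using (2.4), (2.7) and (3.2). This gives

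$$|\ell_x(\phi,h)|\le C\,r_D(n)\,\Lambda^2\,\|\phi\|_{(1/8)}\sum_a\|\chi_a\|_*.\tag{4.4}$$

Moving in the direction $h$ does not change $\bar p$, so by Lemma 2.1 the gradient of $F_{s,a}$ on $H_{X_0}$ is $\ell_x(\bar p(\cdot|s,a),\cdot)$. By (4.2), a second difference of $\bar p$ over $\{s,s'\}\times\{t,t'\}$ is at most $C\Lambda\min(|s-s'|,|t-t'|)^{1/4}$. Hence

$$\|\bar p(\cdot|s,a)-\bar p(\cdot|s',a)\|_{(1/8)}\le C\Lambda|s-s'|^{1/8}.$$

Given $x$, consider the Gaussian process $s\mapsto\sum_j\zeta_j\ell_x(\bar p(\cdot|s,a),h_j)$ in (2.10). By (4.4), its standard deviation is at most $C\Theta r_D(n)$, and its increments have standard deviation at most $C\Theta r_D(n)|s-s'|^{1/8}$. By Dudley's entropy bound (see Ledoux and Talagrand, 1991), its maximum absolute value over $S_n$ has second moment at most $C\Theta^2r_D(n)^2$. Lemmas 2.2 and 3.2 now give

$$\mathbb E\max_{s\in S_n,\,a}\big|F_{s,a}-\mathbb E[F_{s,a}|y_{X_0}]\big|^2\le C\,r_D(n)^2.\tag{4.5}$$

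Under Prior II we have $G_{s,a}=0$, and the upper bound is proved.

*The second posterior mean.* Under Prior I, let $h\in H_{X_s}$ with $|h|_H\le1$. By Lemma 2.1, applied to $E_aV(s)$ and to $F_{s,a}$, the gradient of $G_{s,a}$ at $h$ is

$$\int V(t)\,h^p(t|s,a)\,dt+\ell_x\big((p-\bar p)(\cdot|s,a),h\big).$$

The function $h^p(\cdot|s,a)$ vanishes on $X_n^d$. So the first term is at most $C\Lambda r_d(n)$ in absolute value, by (2.2), (2.4), (3.2) and (3.4). For the second term, apply the Cauchy–Schwarz inequality in (2.8) and use $\|V\|\le K/(1-\beta)$, (2.7), (3.5) and (4.2). This gives the bound

$$C\Lambda\,n^{-1/(8d)}\,n^{k\eta}\,r_{2d}(n)\le C\Lambda\,r_d(n),$$

where the inequality holds because $k\eta<1/(32d)$.

Lemma 2.2 with $M=1$ and (G3) now show that $G_{s,a}-\mathbb E[G_{s,a}|y_{X_s}]$ has $L^q(\mu)$ norm at most $Cq\,r_d(n)$. The set $S_n\times A$ has at most $Cn^{4kd}$ elements. Taking $q=2+\log n$ gives

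$$\Big(\mathbb E\max_{s\in S_n,\,a}\big|G_{s,a}-\mathbb E[G_{s,a}|y_{X_s}]\big|^2\Big)^{1/2}\le(Cn^{4kd})^{1/q}\,Cq\,r_d(n)\le C\,r_d(n)\log n.\tag{4.6}$$

Since $d\ge2$, we have $r_d(n)\log n\le r_{2d}(n)$. Together with (4.5), this proves the upper bound. ∎

The proof bounds the uniform error in each $Q(\cdot,a)$. Hence the decision rule that takes the maximizing action in (4.3) also loses at most $Cr_D(n)$ in root mean square, uniformly over initial states.

### 4.2 Lower Bounds for Adaptive and Randomized Algorithms

The next lemma is the classical construction behind lower bounds for integration. It descends from Roth (1954); see Bykovskii (1985) and Ullrich and Ullrich (2016). I include the proof because I need the function to be nonnegative and uniformly small.

**Lemma 4.1:** *Fix a closed cube in the interior of $[0,1]^D$. For any $n\ge3$ points there is a smooth $f\ge0$, supported in this cube and vanishing at the points, with*

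$$|f|_H\le1,\qquad\int f\ge c\,r_D(n),\qquad\|f\|\le C\,r_D(n).$$

*It can be chosen measurably from a finite family that depends only on $n$ and the cube.*

**Proof:** Rescale the cube to $[0,1]^D$, which affects only the constants. Choose $m$ with $2n\le2^m<4n$. Fix a smooth nonzero $\psi\ge0$ with compact support in $(0,1)$. Let $f_0$ be the sum of the rescaled bumps $\psi\otimes\dots\otimes\psi$ over all dyadic boxes of volume $2^{-m}$ whose interiors contain none of the points.

The boxes have sides $2^{-l_i}$ with $\sum_il_i=m$, and the number of shapes $l$ is of order $m^{D-1}$. At least half of the boxes of each shape are used. So $\int f_0\ge cm^{D-1}$ and $\|f_0\|\le Cm^{D-1}$.

The derivative $\psi^{(k)}$ is Lipschitz and has mean zero. So the inner product of its copies on dyadic intervals of lengths $2^{-l_i}$ and $2^{-l_i'}$ is at most $C2^{-|l_i-l_i'|}$ times the length of their intersection. If $f_l$ is the part of $f_0$ with shape $l$, it follows that

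$$\Big|\int\partial f_l\,\partial f_{l'}\Big|\le C\,2^{2mk}\,2^{-\sum_i|l_i-l_i'|}.$$

Summing gives $|f_0|_H\le C2^{mk}m^{(D-1)/2}$. Dividing $f_0$ by this bound gives $f$. ∎

*A neighborhood of problems.* Choose disjoint closed cubes $B$ and $B+v$ in the interior of $S$, and a smooth function $\varphi$ with compact support in the interior, such that $0\le\varphi\le1$, $\varphi=1$ on $B$, $\varphi=0$ on $B+v$, and $K\int\varphi/(1-\beta)\le1/4$. Let $x^0$ be the problem with $u(\cdot,1)=\varphi$ and $u(\cdot,a)=0$ for $a\ne1$, and with $p\equiv1$ under Prior I.

All continuation values of $x^0$ lie in $[0,1/4]$. By continuity there is a $\kappa>0$ such that every problem within $2\kappa$ of $x^0$ in the supremum norm (with the given $p$ under Prior II) belongs to $\mathcal C$ and satisfies

$$p\ge c,\qquad\alpha=1\text{ on }B,\qquad V(t)-V(t+v)\ge\tfrac12\ \text{ for }t\in B.\tag{4.7}$$

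Let $\mathcal U$ be the ball of radius $\kappa$ around $x^0$. By (G1), $\gamma(\mathcal U)=2c_0$ for some $c_0>0$.

*An invisible perturbation.* Fix a state $s_0$ and an algorithm of cost $n$. By conditioning on its random inputs we may assume that it is deterministic. We may also extend it in any way to observations that cannot arise in $\mathcal C$. For each problem $x$, define $h\in H$ from the sites that the algorithm visits.

* Under Prior II, apply Lemma 4.1 to $B$ and the states at which $u(\cdot,1)$ was evaluated. Set $h^u(\cdot,1)=f$.
* Under Prior I, apply Lemma 4.1 to $B\times B$ and all points $(s,t)$ and $(s,t-v)$ for which $p(t|s,1)$ was evaluated. Set $h^p(t|s,1)=\frac12[f(s,t)-f(s,t-v)]$, which integrates to zero in $t$.

All other components of $h$ are zero. Then $|h|_H\le1$, and $\|h\|\le\kappa$ for large $n$. Since $h$ vanishes at every visited site, the algorithm visits the same sites and returns the same answer on $x+\tau h$ for every $\tau$.

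Let $x\in\mathcal U$. Under Prior II, $b_h=f$. Under Prior I,

$$b_h(s)=\frac\beta2\int_Bf(s,t)\big[V(t)-V(t+v)\big]\,dt\ge\frac\beta4\int f(s,t)\,dt.$$

In both cases $b_h\ge0$ and $\int b_h\ge c\,r_D(n)$. By (2.6) and (4.7) there is a constant $c_1>0$ such that

$$V_{x+h}(s_0)-V_x(s_0)\ge\beta\,\tilde E_\alpha b_h(s_0)\ge2c_1r_D(n).\tag{4.8}$$

*The probability of a large error.* Let $\mathcal A$ be the set of $x\in\mathcal U$ on which the error at $s_0$ is less than $c_1r_D(n)$. If $\gamma(\mathcal A)\le c_0$, the error is at least $c_1r_D(n)$ on a subset of $\mathcal C$ of $\gamma$-measure at least $c_0$.

Otherwise let $h^1,h^2,\dots$ be the finitely many values of $h$, let $\Omega_i$ be the set of problems for which $h=h^i$, and put $\mathcal A_i=\mathcal A\cap\Omega_i$. Each $\Omega_i$ is invariant under adding multiples of $h^i$. So the sets $\mathcal A_i+h^i\subset\Omega_i$ are disjoint. They lie in $\mathcal C$, and by (4.8) the error on them exceeds $c_1r_D(n)$.

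By invariance and (G2), conditioning on $\Omega_i$ leaves the coordinate along $h^i$ normal and independent of the rest. The likelihood ratio for the shift by $h^i$ has second moment $\exp(|h^i|_H^2)\le e$. The Cauchy–Schwarz inequality gives $\gamma(\mathcal A_i|\Omega_i)^2\le e\,\gamma(\mathcal A_i+h^i|\Omega_i)$. Summing over the $\Omega_i$ of positive measure and using the same inequality again,

$$\sum_i\gamma(\mathcal A_i+h^i)\ge\frac1e\sum_i\frac{\gamma(\mathcal A_i)^2}{\gamma(\Omega_i)}\ge\frac{\gamma(\mathcal A)^2}e\ge\frac{c_0^2}e.$$

Since $\mu\ge\gamma$ on $\mathcal C$, in either case the error is at least $c_1r_D(n)$ with $\mu$-probability at least $c_0^2/e$. This completes the proof of Theorem 4.1. ∎

**Corollary:** *Under Prior I, suppose an algorithm evaluates $p(t|s,a)$ only for $t$ in a grid of $N$ points chosen in advance. For large $N$, its root mean square error at every state is at least $c\,r_d(N)$.*

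**Proof:** Repeat the argument with $f(s,t)=f_1(s)f_2(t)$. Here $f_1\ge0$ is a fixed bump in $B$ with $|f_1|_H=1$, and $f_2$ comes from Lemma 4.1 in dimension $d$, applied to the grid and its translate by $-v$. ∎

A method that evaluates the density at all pairs of points of a predetermined grid therefore needs at least order $\epsilon^{-2/k}$ evaluations. Up to logarithms this is the square of the optimal number.

### 4.3 A Bound That Is Uniform in the Dimension

The constant in Lemma 2.2 depends on neither $d$ nor $\gamma(\mathcal C)$. This allows a bound with no dependence on $d$, using the following consequence of Theorem 1 of Dolbeault, Krieg and Ullrich (2023). Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of the embedding of $H_D$ in $L^2$. There is a universal constant $C_0$ such that, for every $m\ge1$, some set of at most $C_0m$ points satisfies

$$\|f\|_2\le2\Big(\frac1m\sum_{j>m}\sigma_j^2\Big)^{1/2}|f|_H\quad\text{for all $f\in H_D$ vanishing on the set.}\tag{4.9}$$

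**Theorem 4.2:** *There is a universal constant $C_1$ such that under Prior I, for all $d$, $k$, $A$, $\beta$, $K$, $n\ge1$ and $s\in S$,*

$$e(n,s)\le\frac{C_1K^2}{(1-\beta)^2}\Big(\frac{|A|}n\Big)^{1/1.42}.\tag{4.10}$$

*The bound is attained by a deterministic, nonadaptive algorithm.*

**Proof:** For $D=1$ the singular values are those of the $k$th power of the integration operator on $[0,1]$, so $\sigma_j\le1/(\pi(j-\frac12))$. In terms of the Riemann zeta function,

$$\sum_{j\ge1}\big(\pi(j-\tfrac12)\big)^{-1.42}=\pi^{-1.42}(2^{1.42}-1)\,\zeta(1.42)=0.985\ldots<1.$$

For general $D$ the singular values are products of univariate ones, so $\sum_j\sigma_j^{1.42}\le1$ and $\sigma_j\le j^{-1/1.42}$. Since $2/1.42>1$, the factor in (4.9) is at most $\epsilon_m=C_2m^{-1/1.42}$ with $C_2$ universal.

For each action, evaluate $u(s,a)$, evaluate $u(\cdot,a)$ and $p(\cdot|s,a)$ on the set given by (4.9) for $D=d$, and evaluate $p(\cdot|\cdot,a)$ on the set for $D=2d$. This is a set $X$ of at most $|A|(3C_0m+1)$ sites.

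A maximum of finitely many Lipschitz functions has almost everywhere the derivative of any function attaining it. So by Lemma 2.1 the gradient of $V_x(s)$ on $H_X$ is

$$\beta\,\ell_x\big(p(\cdot|s,\alpha(s)),h\big)+\beta\int V(t)\,h^p(t|s,\alpha(s))\,dt.$$

Both $\|V\|$ and, by (2.7), $\|\rho_{p(\cdot|s,a)}\|$ are at most $K/(1-\beta)$. Also $\sum_a\|\chi_a\|_2^2=1$. By the Cauchy–Schwarz inequality, (2.2), (2.8) and (4.9), the gradient has norm at most $3K^2\epsilon_m/(1-\beta)^2$ on $H_X$. By Lemma 2.2, the root mean square error of $\mathbb E[V(s)|y_X]$ is at most $\pi/2$ times this.

Take $m$ as large as the budget $n$ allows. If even $m=1$ is too large, the answer $\hat V=0$ satisfies (4.10) for a suitable universal $C_1$. ∎

The same singular value computation underlies the exponent $1.41274\ldots$ that Wasilkowski and Woźniakowski (2010) obtained for integration. As in their result, the error here is absolute, and the bound benefits from the decay of the sheet's $L^2$ norm with the dimension. The point sets in (4.9) are not explicit.

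## 5. Average Case Error Bounds for Policy Iteration on Low Discrepancy Grids

This section studies Rust's algorithm in a test problem whose transition density has no spikes or discontinuities. Take Prior II with $|A|=2$ and $p\equiv1$. Given a grid $\{s_1,\dots,s_N\}$, the embedded finite-state problems of Rust (1997b) then have transition probabilities $p_N(s_i|s,a)=w_i$, where $w_i\ge0$ and $\sum_iw_i=1$. Random and low discrepancy grids use $w_i=1/N$, and quadrature grids use the quadrature weights. Policy iteration, followed by self-approximation, returns the solution of

$$V_N(s)=\max_a\Big[u(s,a)+\beta\sum_iw_iV_N(s_i)\Big].\tag{5.1}$$

Put $\theta=d$ if $k=1$ and $\theta=d/2$ if $k\ge2$. Let $D_N^*$ be the star discrepancy of the grid, the largest difference between its empirical measure and $\lambda$ on a box with a corner at the origin.

**Theorem 5.1:** *In this test problem, every grid and set of nonnegative weights chosen independently of $u$ satisfies*

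$$\big(\mathbb E\|V-V_N\|^2\big)^{1/2}\ge c\,N^{-\frac12-\frac3{4\theta}}.\tag{5.2}$$

*If $\theta>3/2$, then every deterministic grid with equal weights satisfies*

$$\big(\mathbb E\|V-V_N\|^2\big)^{1/2}\le C\,(D_N^*)^{\frac12+\frac3{4\theta}}.\tag{5.3}$$

The condition $\theta>3/2$ holds for all $d\ge2$ when $k=1$, and for $d\ge4$ when $k\ge2$. In these cases the bounds agree up to logarithms on low discrepancy grids, for which $D_N^*=O((\log N)^d/N)$.

The proof uses the powers of the correlation function $R(s,t)$ of the sheet. Put $\sigma(s)=\prod_is_i^{k-1/2}$, which is proportional to the standard deviation of the sheet, and define $\kappa_j(s,t)=\sigma(s)\sigma(t)R(s,t)^j$ for $j\ge0$. These kernels are nonnegative and positive semidefinite.

**Lemma 5.1:** *(a) For $j\ge1$, $\int\kappa_j(s,t)\,dt\le Cj^{-\theta}\sigma(s)$ and $\iint\kappa_j\ge cj^{-\theta}$.*

*(b) For $j\ge0$, $\kappa_j(s,\cdot)$ is the distribution function of a signed measure on $S$ with total variation at most $C$. The kernel $\kappa_j$ is the distribution function of a signed measure on $S\times S$ with total variation at most $C(1+j)^\theta$.*

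**Proof:** The kernels are products over coordinates, so it suffices to treat one coordinate with $\nu=\theta/d$ in place of $\theta$. By (2.1), $R(s,t)=\varrho(\log t-\log s)$, where

$$\varrho(z)=(2k-1)\,e^{-|z|/2}\int_0^1(1-y)^{k-1}(1-ye^{-|z|})^{k-1}\,dy.$$

For $k=1$ this is $e^{-|z|/2}$. For $k\ge2$ it is the correlation function of a mean square differentiable stationary process, so it is twice continuously differentiable with $\varrho'(0)=0$ and $\varrho''(0)<0$. It is less than $1$ away from the origin, and it decays exponentially together with its derivatives. Thus for $k\ge2$,

$$1-Cz^2\le\varrho(z)\le e^{-c\min(z^2,|z|)},\qquad|\varrho'(z)|\le C|z|,\qquad|\varrho''(z)|\le C.$$

Let $G=\varrho^j$ with $j\ge1$. In both cases, differentiating and integrating these bounds gives

$$\int G\le Cj^{-\nu},\qquad G(z)\ge c\ \text{ for }|z|\le cj^{-\nu},\qquad\int|G'|\le C,\qquad\int|G''|\le Cj^\nu.\tag{5.4}$$

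When $k=1$, $G''$ is a measure with an atom at the origin.

Part (a) follows from the first two bounds in (5.4) by the substitution $z=\log t-\log s$. For part (b), also allow $j=0$ and $G\equiv1$. The kernel vanishes when either argument is zero, and the third bound gives the first claim. For the second claim put $g=k-\frac12$, $s=e^y$ and $t=e^z$. Then

$$\partial_y\partial_z\big[e^{g(y+z)}G(z-y)\big]=e^{g(y+z)}\,(g^2G-G'')(z-y).$$

The total variation of this measure on $\{y,z\le0\}$ is $\frac1{2g}\int e^{-g|z|}\,|g^2G-G''|(dz)\le C(1+j)^\nu$. ∎

**Proof of Theorem 5.1:** By conditioning we may assume that the grid and weights are deterministic. Let $\omega=\sum_iw_i\delta_{s_i}-\lambda$. Solving (1.1) and (5.1) shows that $V_N-V$ is the constant

$$\frac\beta{1-\beta}\int\max_au(s,a)\,\omega(ds).$$

We can write $\max_au(\cdot,a)=(W'+|W|)/\sqrt2$, where $W$ and $W'$ are independent sheets. For standard normal variables with correlation $R$, the expected product of the absolute values is $\frac2\pi(\sqrt{1-R^2}+R\arcsin R)$. The second derivative of this even function is $\frac2\pi(1-R^2)^{-1/2}$, so its Taylor coefficient of even order $j$ lies between $c(1+j)^{-5/2}$ and $C(1+j)^{-5/2}$. The field $W'$ adds a term with $j=1$. Hence $\mathbb E\|V-V_N\|^2$ is bounded above and below by constant multiples of

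$$\sum_{j=1\text{ or }j\text{ even}}(1+j)^{-5/2}\,\mathcal I_j,\qquad\mathcal I_j=\iint\kappa_j\,d\omega\,d\omega\ge0.\tag{5.5}$$

For the lower bound I use a device of Sloan and Woźniakowski (1998). Expand $\mathcal I_j$ and drop the nonnegative terms $w_iw_{i'}\kappa_j(s_i,s_{i'})$ with $i\ne i'$. By Lemma 5.1(a) and completing the square,

$$\mathcal I_j\ge\sum_i\big[w_i^2\sigma(s_i)^2-2Cj^{-\theta}w_i\sigma(s_i)\big]+cj^{-\theta}\ge cj^{-\theta}-NC^2j^{-2\theta}.$$

This is at least $cj^{-\theta}/2$ when $j^\theta\ge2C^2N/c$. The even $j$ in this range contribute at least a constant times $N^{-1-3/(2\theta)}$ to (5.5), which proves (5.2).

For the upper bound, inclusion and exclusion give $|\omega([y,1])|\le CD_N^*$ for every box $[y,1]\subset S$. By Fubini's theorem, the integral of a distribution function against $\omega$ equals the integral of $\omega([y,1])$ against the underlying measure. This is the usual proof of the Koksma–Hlawka inequality. Applying it in one argument of $\kappa_j$, and then in both, Lemma 5.1(b) gives

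$$\mathcal I_j\le C\min\big\{D_N^*,\ (1+j)^\theta(D_N^*)^2\big\}.$$

Split (5.5) at $j=(D_N^*)^{-1/\theta}$. When $\theta>3/2$, each part is at most $C(D_N^*)^{1+3/(2\theta)}$, which proves (5.3). ∎

Theorem 2.1 of Rust (1997b) bounds $\|V-V_N\|$ by $D_N^*$ times a constant that involves the variation of $V$. Theorem 5.1 shows that when $\theta>3/2$ this constant cannot have a finite second moment, however large $k$ is. The cause is the kink in $V$ along the decision boundary; Owen (2005) gives simple examples of kinks with infinite variation. Rust's multidimensional test problems could not reveal this effect. Their value functions are sums of univariate functions, so all of their kinks are parallel to the coordinate axes.

## 6. Conclusion

Under Wiener sheet priors, a DDP in $d\ge2$ state variables requires the same order of information as one integral. The integral has $2d$ variables when the transition density is unknown and $d$ variables when it is known. The exponent of $1/\epsilon$ does not depend on the dimension, and neither adaptation nor randomization improves the order.

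Embedded finite-state problems fall short of this for two separate reasons. Evaluating the density at all pairs of grid points roughly squares the number of evaluations, by the corollary in section 4.2. In addition, applying fixed nonnegative weights to a kinked value function can lose most of the gain over random sampling, by Theorem 5.1. The algorithm (4.3) avoids the first loss by placing its grid in the space of pairs $(s,t)$. It avoids the second because the decision boundary enters its error only through the weight of an integral, and Lemma 3.1 needs very little smoothness from that weight.

The main question left open is computational. I have not shown that the posterior means in (4.3), or any substitute for them, can be computed with a number of arithmetic operations comparable to the number of evaluations. It would also be useful to know the exact order for continuous action spaces, where the occupation measure is singular and Lemma 3.1 does not apply, and for priors that produce sharply peaked transition densities.
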